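# On the Convergence of Coordinate Descent and Gibbs Sampling with Arbitrary Overlapping Masks

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning algorithms update only a masked subset of their variables in each step. Examples include block coordinate descent, Gibbs sampling and continual regression with replay. The usual requirement is that each round of $N$ masks covers every variable. When the masks overlap, the dependence of the convergence rate on $N$ has remained open: at a fixed condition number $\kappa$, the known lower bounds on the number of rounds are logarithmic in $N$, and the known dimension-free upper bounds are at least linear. We show that the answer is a fractional power of $N$. For sliding-window masks on smooth, strongly convex costs, the worst-case number of rounds is $N^{\alpha(\kappa)}$ up to logarithmic factors, where
$$\alpha(\kappa)=\frac2\pi\arcsin\frac{\kappa-1}{\kappa+1}.$$
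For arbitrary adaptive masks, the exponent lies strictly between $0$ and $1$ for every $\kappa>1$, and equals $1-\frac{4}{\pi\sqrt\kappa}+O(\kappa^{-3/2})$. In particular, updating more variables in every step can slow convergence by a polynomial factor, even when $\kappa$ is arbitrarily close to $1$.

## 1 Introduction

Limits on memory, computation or communication often force an algorithm to work on part of a model at a time. The parts commonly overlap: a training window rolls across a network [2], a sampler visits some sites more often than others, or a learner keeps recent examples in a buffer. The classical condition for convergence is the *essentially cyclic rule*, which asks that every variable be updated at least once in every $N$ steps [3].

How many such rounds are needed? For quadratic costs and disjoint masks, $O(\log^2N)$ rounds halve the error at fixed $\kappa$, and some logarithmic loss is necessary [5, 6]. With unrestricted overlap, the dimension-free bounds we know of grow at least linearly in $N$ [4, 9]. Gaitonde and Mossel [9] raise the corresponding question for sampling, namely which deterministic update sequences mix. These results leave open whether overlap does real harm or is only hard to analyze.

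Our setting is adapted from the work of Zhou, Lan, Venkataramani and Ding [1] on heterogeneous federated learning. They handle arbitrary masks by splitting the parameters into *regions* according to which masks contain them. They prove an inequality on each region, add these up, and need only that the *minimum coverage index* is at least one. Their masks act in parallel. We study the same coverage condition for masks that act in sequence, where the masks covering a region form a set of times. A region moves only at those times, and at those times its gradient is small. This forces an angle between its trajectory and its gradient history, whatever the set of times may be. Comparing this angle with the one allowed by strong convexity gives the exponent.

The contributions are the following.

- We prove an upper bound that is sublinear in $N$ for arbitrary adaptive masks, for every $\kappa$ and without a quadratic assumption.
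- We prove a polynomial lower bound for every $\kappa>1$. It matches our upper bound for windowed masks up to logarithms. For arbitrary masks, the upper and lower exponents differ by $O(\kappa^{-3/2})$.
- We transfer both bounds to Gaussian Gibbs samplers and to continual linear regression.

## 2 Background

**Block Coordinate Descent.** The task is to minimize $F:\mathbb R^d\to\mathbb R$, whose minimum value is $F^*$. A mask $m\in\{0,1\}^d$ selects the trainable coordinates, and $\odot$ is the entrywise product. A masked gradient step is
$$\theta\leftarrow\theta-\tfrac1L\,m\odot\nabla F(\theta).\tag{1}$$
Coordinates outside the mask keep their values. This differs from the pruning in [1], which sets them to zero in the local model. We identify a mask with its support when convenient.

**Regions and Coverage.** Let $m_{q,1},\dots,m_{q,N}$ be the masks of round $q$. As in [1], coordinates that belong to exactly the same masks form a region. The set of steps whose masks contain region $i$ is $\mathcal N_q^{(i)}\subseteq\{1,\dots,N\}$, and the minimum coverage index is
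$$\Gamma_{\min}=\min_{q,i}|\mathcal N_q^{(i)}|.$$

## 3 Related Work

**Cyclic and Essentially Cyclic Methods.** Convergence under essentially cyclic rules is classical [3]. Hong et al. [4] give rates whose constants grow polynomially with the length of a round. For quadratics, logarithmic dependence on the number of disjoint blocks follows from bounds on the triangular truncation of matrices [5, 6, 7]. The bound of Griebel and Oswald [6] permits overlap, but deteriorates polynomially with the number of blocks that share a coordinate. The polynomial lower bound of Sun and Ye [8] uses a condition number that grows with the dimension. Ours holds at fixed $\kappa$.

**Gibbs Sampling and Extra Updates.** The link between Gaussian Gibbs samplers and Gauss–Seidel iterations is well known [10]. Recent mixing bounds concern random scans or scans that visit each coordinate once [11, 12, 13]. The closest work to ours is [9], which treats general sequences of projections. Its Theorem 1.4 bounds the effect of inserting extra updates into a scan, with a loss linear in the number inserted. Peres and Winkler [14] show that extra updates cannot delay mixing in monotone systems started from an extreme state. Holroyd [15] gives counterexamples in other settings. Without a conditioning assumption, unrestricted products of projections can fail to converge in norm in infinite dimension [16].

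**Angles in Fractional Sobolev Spaces.** Lemma 2 and Lemma 3(a) are forms of the classical computation of the angle between past and future [18]. The same constants occur in Kato's theory of fractional powers [19]. Our hard instance is related to the eigenvectors of Hilbert matrices [20], and Lemma 5 is a halving argument of Rademacher–Menshov type. We have not seen Lemma 3(b), or the use of these tools for overlapping schedules, in earlier work.

## 4 Our Main Results

### 4.1 Descent under Arbitrary Adaptive Masks

Algorithm 1 allows each mask to depend on the entire past. We write $T=\infty$ for exact minimization over the masked coordinates.

> **Algorithm 1: Sequential masked descent.**
>
> **Input:** $\theta_0$, and $T\in\{1,2,\dots,\infty\}$.
>
> For each round $q=1,\dots,Q$:
> 1. Set $\theta_{q,0}=\theta_{q-1}$.
> 2. For $n=1,\dots,N$, receive $m_{q,n}$ and obtain $\theta_{q,n}$ from $\theta_{q,n-1}$ by $T$ steps of (1).
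> 3. Set $\theta_q=\theta_{q,N}$.
>
> **Output:** $\theta_Q$.

We call the masks **windowed** if each set $\mathcal N_q^{(i)}$, or its complement in $\{1,\dots,N\}$, is an interval.

**Remark 1.** Algorithm 1 includes essentially cyclic block coordinate descent with gradient steps or exact steps. A window sliding once along a line or around a circle of coordinates gives windowed masks.

### 4.2 Notations and Assumptions

**Assumption 1** (Conditioning). *$F$ is $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu>1$.*

**Assumption 2** (Coverage). *$\Gamma_{\min}\ge1$.*

Define
$$\sigma=\frac{2\sqrt\kappa}{\kappa+1},\qquad \alpha=1-\frac2\pi\arcsin\sigma,\qquad \bar\alpha=1-\frac2\pi\arctan\sigma .$$
Then $0<\alpha<\bar\alpha<1$, and
$$\cos\frac{\pi\alpha}2=\cot\frac{\pi\bar\alpha}2=\sigma,\qquad \sin\frac{\pi\alpha}2=\frac{\kappa-1}{\kappa+1}.$$
The letter $C$ denotes a universal constant, and $c_\kappa,C_\kappa$ denote positive constants depending only on $\kappa$. Their values may change from line to line.

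### 4.3 Convergence Analysis

Our upper bounds have the form
$$F(\theta_Q)-F^*\le(1-1/B)^Q\,\big(F(\theta_0)-F^*\big),\tag{2}$$
so that $\lceil B\ln(1/\varepsilon)\rceil$ rounds give relative error $\varepsilon$. The proofs are in the Appendix.

**Theorem 1** (Arbitrary masks). *Under Assumptions 1 and 2, for every $d$ and $T$, inequality (2) holds with*
$$B=\min\Big\{C\kappa^3N^{\bar\alpha}\ln^2(eN),\ \ (\kappa+1)(2N)^{(\kappa-1)/\ln2}\Big\}.$$

**Remark 2.** The bound holds along every realized sequence of masks. An adversary who knows $F$ and sees the iterates may therefore choose them.

**Theorem 2** (Windowed masks). *Under Assumptions 1 and 2, if the masks are windowed, then (2) holds with $B=C_\kappa N^{\alpha}\ln^2(eN)$.*

**Theorem 3** (Lower bound). *Let $\kappa>1$, $N\ge2$ and $T\in\{1,2,\dots,\infty\}$. Put $N_T=N$ if $T=\infty$, and $N_T=N/\ln(eN)$ otherwise. There are a quadratic $F$ in dimension $d\le2N$ and windowed masks satisfying Assumptions 1 and 2, and a non-optimal $\theta_0$, such that for all $Q\ge1$,*
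$$F(\theta_Q)-F^*\ge\big(1-C_\kappa N_T^{-\alpha}\big)_+^{\,Q}\,\big(F(\theta_0)-F^*\big).$$

**Remark 3.** *Sharpness.* Theorems 2 and 3 determine the exponent for windowed masks. Let $\alpha^*$ be the infimum of all $p$ for which $B=O_{\kappa,p}(N^p)$ is valid for arbitrary masks. Theorems 1 and 3 give
$$\alpha\le\alpha^*\le\min\{\bar\alpha,(\kappa-1)/\ln2\}.$$
Hence $\alpha^*=\Theta(\kappa-1)$ as $\kappa\to1$, and $\alpha^*=1-\frac4{\pi\sqrt\kappa}+O(\kappa^{-3/2})$ as $\kappa\to\infty$. We have not determined $\alpha^*$ exactly. The table shows the remaining gap, rounded to three decimals.

| $\kappa$ | 1.1 | 3 | 10 | 100 | 1000 |
|---|---|---|---|---|---|
| Lower bound $\alpha$ | 0.030 | 0.333 | 0.610 | 0.873 | 0.960 |
| Upper bound on $\alpha^*$ | 0.144 | 0.546 | 0.668 | 0.876 | 0.960 |

**Remark 4.** *Impact of overlap.* The hard schedule is a window of $d/2$ coordinates that slides forward in odd rounds and backward in even rounds. Take $T=\infty$, and delete from each mask the coordinates already seen in that round. The smaller masks are disjoint, so they achieve $B=O_\kappa(\log^2N)$ on the same cost [6]. The larger masks are thus polynomially slower, although from any given point each decreases $F$ at least as much as its smaller counterpart.

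**Remark 5.** *Impact of the coverage index.* In the parallel setting of [1], a larger $\Gamma_{\min}$ improves the bound. Here it does not improve the exponent. For $T=\infty$, repeating a mask leaves the iterate unchanged. The first and last masks of our instance together cover all coordinates. Repeating these two gives the same lower bound, up to a constant, with $\Gamma_{\min}\ge N/3$.

**Remark 6.** *Single coordinates.* Exact minimization over a block is the limit of repeated single-coordinate sweeps within it. With enough sweeps, our instance gives a single-coordinate schedule that needs $\Omega_\kappa(d^{\alpha})$ covering rounds to halve the error. The rounds are then longer than $d$.

## 5 Applications

### 5.1 Gibbs sampling

A block Gibbs update resamples the masked coordinates from their conditional law under a target $\Pi$. In this subsection the masks are fixed in advance.

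**Corollary 1.** *Let $\Pi$ be Gaussian, with a precision matrix of condition number at most $\kappa$, and let $\Gamma_{\min}\ge1$. The law $\nu_Q$ after $Q$ rounds satisfies*
$$\mathrm{KL}(\nu_Q\|\Pi)\le(1-1/B)^Q\,\mathrm{KL}(\nu_0\|\Pi),$$
*with $B$ from Theorem 1, or from Theorem 2 for windowed masks. Conversely, for some such target, windowed masks and Gaussian $\nu_0\neq\Pi$, the ratio $\mathrm{KL}(\nu_Q\|\Pi)/\mathrm{KL}(\nu_0\|\Pi)$ is at least $(1-C_\kappa N^{-\alpha})_+^Q$ for all $Q\ge1$.*

### 5.2 Continual regression with replay

In continual linear regression [17], the learner fits each task exactly while moving its weights $w$ as little as possible. Let the tasks be subsets of $d$ examples $(a_i,y_i)$ whose Gram matrix has condition number at most $\kappa$. Let $w^*$ be the interpolant closest to $w_0$.

Write $w=w_0+\sum_i\theta_ia_i$ and $F(\theta)=\frac12\|w-w^*\|^2$. Then $\partial_iF=\langle a_i,w\rangle-y_i$, and the Hessian of $F$ is the Gram matrix. Fitting a task is therefore a step of Algorithm 1 with $T=\infty$. Every positive definite matrix is a Gram matrix, so Theorems 1–3 apply to $\|w-w^*\|^2$. A sliding window corresponds to replaying the most recent examples. By Remark 4, such replay can increase the number of passes polynomially.

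## 6 Conclusion

Coverage by overlapping masks costs a fractional power of the round length, with an exponent set by the condition number. We found the exponent exactly for windowed masks, and to within $O(\kappa^{-3/2})$ for arbitrary masks. We conjecture that $\alpha^*=\alpha$. This would follow if the cotangent in Lemma 3(b) could be replaced by the cosine.

## Appendix A Proof of Theorems 1 and 2

### A.1 Problem summary and notations

Fix one round and drop the index $q$, so that the iterates are $\theta_0,\dots,\theta_N$. Put
$$\Delta_n=\theta_n-\theta_{n-1},\qquad r_n=m_n\odot\nabla F(\theta_n),\qquad z_n=\nabla F(\theta_n)-r_n,$$
$$D_n=F(\theta_{n-1})-F(\theta_n),\qquad D=\sum_{n=1}^ND_n .$$
To prove (2), it suffices to show that $F(\theta_0)-F^*\le BD$. Regions may be subdivided, so we treat each coordinate as its own region.

We use two standard consequences of Assumption 1 [21, §2.1]. The first is $F(\theta)-F^*\le\|\nabla F(\theta)\|^2/(2\mu)$. The second is that $v=\theta-\phi$ and $g=\nabla F(\theta)-\nabla F(\phi)$ satisfy
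$$\langle v,g\rangle\ge\frac{\mu L\|v\|^2+\|g\|^2}{\mu+L},\quad\text{equivalently}\quad\Big\|g-\frac{L+\mu}2v\Big\|\le\frac{L-\mu}2\|v\|.\tag{3}$$

**An inner product on paths.** Fix $\beta\in(0,1)$. For functions on $\mathbb R$, define
$$\langle a,b\rangle_\beta=\iint_{t<u}\frac{(a(u)-a(t))\,(b(u)-b(t))}{(u-t)^{2+\beta}}\,dt\,du,\qquad \|a\|_\beta^2=\langle a,a\rangle_\beta.$$
For vector-valued paths we sum over coordinates. Let $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$. If $a'\in L^2$, Plancherel's theorem applied to $a(\cdot+h)-a$ gives
$$\|a\|_\beta^2=K_\beta\int|\omega|^{\beta-1}|\widehat{a'}(\omega)|^2d\omega,\qquad K_\beta=\frac1{2\pi}\int_0^\infty\frac{|e^{ih}-1|^2}{h^{2+\beta}}dh\ge\frac1{C(1-\beta)}.\tag{4}$$
We also have $\int|e^{i\omega h}-1|^2|\omega|^{-1-\beta}d\omega\le C|h|^\beta/\beta$. Fourier inversion and Cauchy–Schwarz therefore give
$$|a(u)-a(t)|^2\le C\,\frac{1-\beta}\beta\,|u-t|^\beta\,\|a\|_\beta^2.\tag{5}$$

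Let $\mathcal W$ be the set of Lipschitz functions whose derivative has compact support. They have finite norm by (4).

Define the Hilbert transform $Ha$, up to an additive constant, by $\widehat{(Ha)'}=-i\,\mathrm{sgn}(\omega)\,\widehat{a'}$. This multiplier is principal-value convolution with $1/(\pi t)$. By (4),
$$\|Ha\|_\beta=\|a\|_\beta,\qquad\langle a,Hb\rangle_\beta=-\langle Ha,b\rangle_\beta.$$

### A.2 Convergence Analysis

The argument has four parts.

- Lemma 1 bounds the length and the residual gradient of a step by the decrease in cost.
- Lemmas 2 and 3 bound the angle between trajectory and gradient history on one region.
- Lemma 4 controls the error made in turning the iterates into paths.
- Lemma 5 gives a separate bound that is stronger when $\kappa$ is close to $1$.

**Lemma 1.** *For every $n$ and $T$, we have $\|r_n\|^2\le2LD_n$ and $\mu\|\Delta_n\|^2\le2D_n$.*

*Proof.* If $T=\infty$, then $r_n=0$, and the second claim is strong convexity.

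Otherwise let $\phi_0=\theta_{n-1},\dots,\phi_T=\theta_n$ be the local iterates. They run gradient descent on the restriction of $F$ to an affine subspace. The gradient step is nonexpansive, so the norm of the restricted gradient does not increase. The cost never increases, and the first step decreases it by at least $\|m_n\odot\nabla F(\phi_0)\|^2/(2L)$. This proves the first claim.

Smoothness, the definition of the step and strong convexity give
$$\begin{aligned}F(\phi_{k+1})&\le F(\phi_k)+\langle\nabla F(\phi_k),\phi_0-\phi_k\rangle+\tfrac L2\|\phi_k-\phi_0\|^2-\tfrac L2\|\phi_{k+1}-\phi_0\|^2\\&\le F(\phi_0)+\tfrac{L-\mu}2\|\phi_k-\phi_0\|^2-\tfrac L2\|\phi_{k+1}-\phi_0\|^2.\end{aligned}$$
Thus $\|\phi_{k+1}-\phi_0\|^2\le(1-\mu/L)\|\phi_k-\phi_0\|^2+2D_n/L$. The second claim follows by induction on $k$. ∎

**Lemma 2.** *Let $a,b\in\mathcal W$. Suppose that $a'$ is supported in $(-\infty,p]$ and $b'$ in $[p,\infty)$, for some $p$. Then*
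$$\langle a,Hb\rangle_\beta=-\tan\tfrac{\pi\beta}2\,\langle a,b\rangle_\beta,\qquad\langle b,Ha\rangle_\beta=\tan\tfrac{\pi\beta}2\,\langle a,b\rangle_\beta.$$

*Proof.* Let $\zeta=\int_0^\infty\omega^{\beta-1}\,\overline{\widehat{a'}}\,\widehat{b'}\,d\omega$. By (4),
$$\langle a,b\rangle_\beta=2K_\beta\,\mathrm{Re}\,\zeta,\qquad\langle a,Hb\rangle_\beta=2K_\beta\,\mathrm{Im}\,\zeta.$$
Insert the factor $e^{-\eta\omega}$, apply Fubini's theorem, and let $\eta\downarrow0$. Dominated convergence gives
$$\zeta=\lim_{\eta\downarrow0}\Gamma(\beta)\iint\frac{a'(t)b'(u)}{(\eta+i(u-t))^\beta}\,dt\,du=e^{-i\pi\beta/2}\,\Gamma(\beta)\iint_{t<u}\frac{a'(t)b'(u)}{(u-t)^\beta}\,dt\,du,$$
where $\Gamma(\cdot)$ is the Gamma function. The last integral is real, which proves the first identity. The second follows from the antisymmetry of $H$. ∎

**Lemma 3** (Angle on one region). *Let $x,z\in\mathcal W$.*

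*(a) If $x'$ is supported in an interval on which $z$ is constant, then*
$$|\langle x,z\rangle_\beta|\le\cos\tfrac{\pi\beta}2\,\|x\|_\beta\|z\|_\beta.$$

*(b) If $x'$ is supported in a nonempty finite union $E$ of compact intervals, and $z=0$ on $E$, then*
$$|\langle x,z\rangle_\beta|\le\cot\tfrac{\pi\beta}2\,\|x\|_\beta\|z\|_\beta.$$

*Proof.* Write $c=\cos\frac{\pi\beta}2$ and $s=\sin\frac{\pi\beta}2$.

(a) Write $z=z_l+z_r$, where $z_l'$ is supported to the left of the interval and $z_r'$ to its right. Set
$$y=cz+sH(z_l-z_r),\qquad\lambda=\langle z_l,z_r\rangle_\beta.$$
Lemma 2 gives
$$\langle x,y\rangle_\beta=\Big(c+\frac{s^2}c\Big)\langle x,z\rangle_\beta=\frac1c\langle x,z\rangle_\beta,\qquad\langle z,H(z_l-z_r)\rangle_\beta=\frac{2s}c\lambda.$$
Hence
$$\|y\|_\beta^2=c^2\|z\|_\beta^2+s^2\big(\|z\|_\beta^2-4\lambda\big)+4s^2\lambda=\|z\|_\beta^2.$$
Now apply Cauchy–Schwarz to $\langle x,y\rangle_\beta$.

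(b) Let $I$ be one of the finitely many components of $\mathbb R\setminus E$. On $I$, the function $x$ has a constant value $x_I$. Put $b_I=|z|\mathbf 1_I\in\mathcal W$ and $h_I=-Hb_I$. For $t$ outside the closure of $I$, integration by parts gives
$$h_I'(t)=\frac1\pi\int\frac{b_I(v)}{(t-v)^2}\,dv\ge0.$$
So $h_I$ is nondecreasing on each side of $I$. If $I$ is bounded, we can take $h_I(t)=\frac1\pi\int\frac{b_I(v)}{v-t}dv$ outside $I$. This is nonnegative to the left of $I$ and nonpositive to the right.

Define $\xi_I\in\mathcal W$ to be $-|x-x_I|$ to the left of $I$, zero on $I$, and $|x-x_I|$ to the right. We claim that for all $t<u$,
$$\big(\xi_I(u)-\xi_I(t)\big)\big(h_I(u)-h_I(t)\big)\le|x(u)-x(t)|\,\big(h_I(u)-h_I(t)\big).\tag{6}$$
There are three cases.

- If $t$ or $u$ lies in the closure of $I$, then $\xi_I(u)-\xi_I(t)=|x(u)-x(t)|$.
- If $t$ and $u$ lie on the same side of $I$, then $\xi_I(u)-\xi_I(t)\le|x(u)-x(t)|$ by the triangle inequality, and $h_I(u)\ge h_I(t)$.
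- If they lie on opposite sides, then $\xi_I(u)-\xi_I(t)\ge|x(u)-x(t)|$ by the triangle inequality, and $h_I(u)\le h_I(t)$.

Next split $\xi_I=\xi_l+\xi_r$ into its parts to the left and to the right of $I$. By Lemma 2,
$$\langle\xi_I,h_I\rangle_\beta=\frac sc\big(\langle\xi_l,b_I\rangle_\beta-\langle\xi_r,b_I\rangle_\beta\big)=\frac sc\int_I\int_{I^c}\frac{|z(t)|\,|x(u)-x_I|}{|u-t|^{2+\beta}}\,du\,dt\ge\frac sc\,|\langle x,z\mathbf 1_I\rangle_\beta|.$$
The factor $|x(u)-x(t)|$ in (6) does not depend on $I$. We may therefore add the functions $h_I$ before taking norms. With $h=\sum_Ih_I=-H|z|$, this gives
$$\frac sc\,|\langle x,z\rangle_\beta|\le\iint_{t<u}\frac{|x(u)-x(t)|\,(h(u)-h(t))}{(u-t)^{2+\beta}}\,dt\,du\le\|x\|_\beta\|h\|_\beta.$$
Finally, $\|h\|_\beta=\||z|\|_\beta\le\|z\|_\beta$. ∎

**From iterates to paths.** The *interpolant* of a sequence $v_1,\dots,v_N$ is the continuous path defined as follows. It equals $v_n$ on $[2n,2n+1]$ and is linear between these intervals. It equals $v_1$ for $t\le2$ and $v_N$ for $t\ge2N+1$.

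Let $Y$ interpolate $\theta_1,\dots,\theta_N$, and let $Z$ interpolate $z_1,\dots,z_N$. Put
$$X(t)=Y(t-1),\qquad G(t)=\nabla F(Y(t)),\qquad R=G-Z.$$
All coordinates of these paths lie in $\mathcal W$. For $n\ge2$, the path $X$ makes the move $\Delta_n$ during $[2n,2n+1]$, when $Z$ vanishes on the mask $m_n$.

**Lemma 4.** *Both $\|R\|_\beta^2$ and $L^2\|Y-X\|_\beta^2$ are at most $C\kappa LD/(\beta(1-\beta))$.*

*Proof.* Let $e_n=\|r_n\|+L\|\Delta_n\|$ and $\mathcal E=\sum_ne_n^2$. Lemma 1 gives $\mathcal E\le8\kappa LD$.

Fix $2\le n\le N$. On $[2n,2n+1]$ we have $R=r_n$. Almost everywhere on $[2n-1,2n]$,
$$\|R'\|\le L\|\Delta_n\|+\|z_n-z_{n-1}\|\le2(e_{n-1}+e_n).$$
On $[2n-1,2n+1]$, the path $Y-X$ goes linearly from $0$ to $\Delta_n$ and back.

Let $U$ be either $R$ or $L(Y-X)$. Then $\|U\|$ and $\|U'\|$ are at most $3(e_{n-1}+e_n)$ on $[2n-1,2n+1]$. On each side of $[3,2N+1]$, the path $U$ is constant, with norm at most $\sqrt{\mathcal E}$. Hence
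$$\int\|U(t+h)-U(t)\|^2dt\le\begin{cases}h^2\int\|U'\|^2\le Ch^2\mathcal E,&0<h\le1,\\[2pt]4\int_{3-h}^{2N+1+h}\|U\|^2\le Ch\,\mathcal E,&h>1.\end{cases}$$
Integrating against $h^{-2-\beta}dh$ proves the lemma. ∎

**Lemma 5.** *$F(\theta_0)-F^*\le(\kappa+1)\,e^{(\kappa-1)\lceil\log_2N\rceil}D$.*

*Proof.* Consider a run of consecutive steps. Let $D_0$ be its decrease in cost and $v$ its displacement. Let $g$ be its final gradient, restricted to the union of its masks. Set $\Psi=(\|g\|^2+2\mu D_0)^{1/2}$. Strong convexity gives $D_0\ge\frac\mu2\|v\|^2-\|g\|\|v\|$, so $\mu\|v\|\le2\Psi$.

Now join two consecutive runs with values $\Psi_1$ and $\Psi_2$, and let $v_2$ be the displacement of the second. On coordinates that appear only in the first run, $v_2$ vanishes. By (3), the gradient on those coordinates changes during the second run by at most $\frac{L-\mu}2\|v_2\|\le(\kappa-1)\Psi_2$. The joined run therefore satisfies
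$$\Psi^2\le\big(\Psi_1+(\kappa-1)\Psi_2\big)^2+\Psi_2^2\le e^{\kappa-1}(\Psi_1^2+\Psi_2^2).$$
The last step holds because $\left(\begin{smallmatrix}1&k\\0&1\end{smallmatrix}\right)$ has norm $e^{\operatorname{arsinh}(k/2)}\le e^{k/2}$ for $k\ge0$.

A single step has $\Psi^2\le2\mu(\kappa+1)D_n$ by Lemma 1. Repeated halving bounds $\Psi^2$ for the whole round by $2\mu(\kappa+1)e^{(\kappa-1)\lceil\log_2N\rceil}D$. By coverage, the whole round has $g=\nabla F(\theta_N)$. Thus $F(\theta_0)-F^*\le D+\|g\|^2/(2\mu)=\Psi^2/(2\mu)$. ∎

**Proof of the main result.** Lemma 5 gives the second bound in Theorem 1. We prove the other two bounds together. Set $\rho=\cot\frac{\pi\beta}2$ for arbitrary masks and $\rho=\cos\frac{\pi\beta}2$ for windowed masks. Choose $\beta$ so that $\rho<\sigma$.

**Upper bound for $\langle X,Z\rangle_\beta$.** Fix a coordinate $i$. For arbitrary masks, Lemma 3(b) applies to $X^{(i)}$ and $Z^{(i)}$, with $E=\bigcup_{n\in\mathcal N^{(i)}}[2n,2n+1]$.

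For windowed masks there are two cases.

- Suppose $\mathcal N^{(i)}=\{n_1,\dots,n_2\}$. Then $X^{(i)}$ moves only in $[2n_1,2n_2+1]$, where $Z^{(i)}=0$.
- Otherwise the complement of $\mathcal N^{(i)}$ is $\{n_1,\dots,n_2\}$, with $1<n_1\le n_2<N$. Then $Z^{(i)}$ moves only in $[2n_1-1,2n_2+2]$, where $X^{(i)}$ is constant.

Lemma 3(a) applies in both cases, with the roles exchanged in the second. For either kind of mask, summing over regions and using $\|X\|_\beta=\|Y\|_\beta$ gives
$$\langle X,Z\rangle_\beta\le\rho\sum_i\|X^{(i)}\|_\beta\|Z^{(i)}\|_\beta\le\rho\,\|Y\|_\beta\|Z\|_\beta.\tag{7}$$

**Lower bound for $\langle Y,G\rangle_\beta$.** Apply (3) to $Y(u)$ and $Y(t)$, and integrate over $t<u$. This gives
$$\langle Y,G\rangle_\beta\ge\frac{\mu L\|Y\|_\beta^2+\|G\|_\beta^2}{\mu+L}\ge\sigma\,\|Y\|_\beta\|G\|_\beta.\tag{8}$$
Smoothness also gives $\|G\|_\beta\le L\|Y\|_\beta$.

**Combining the two bounds.** We have
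$$\langle Y,G\rangle_\beta=\langle X,Z\rangle_\beta+\langle X,R\rangle_\beta+\langle Y-X,G\rangle_\beta.$$
Insert (7) and (8), use $\|Z\|_\beta\le\|G\|_\beta+\|R\|_\beta$ and $\rho<1$, and divide by $\|Y\|_\beta$. We obtain
$$(\sigma-\rho)\|G\|_\beta\le2\|R\|_\beta+L\|Y-X\|_\beta.$$
This also holds if $\|Y\|_\beta=0$, since then $\|G\|_\beta=0$. By Lemma 4,
$$\|Z\|_\beta^2\le\frac{C\kappa LD}{\beta(1-\beta)(\sigma-\rho)^2}.$$

Since $\Gamma_{\min}\ge1$, each $Z^{(i)}$ vanishes somewhere in $[2,2N]$. Apply (5) between that time and $2N$, and sum over $i$:
$$\|z_N\|^2\le C\,\frac{1-\beta}\beta\,N^\beta\,\|Z\|_\beta^2.$$
Together with Lemma 1, this yields
$$F(\theta_0)-F^*\le D+\frac{\|z_N\|^2+\|r_N\|^2}{2\mu}\le\frac{C\kappa^2N^\beta}{\beta^2(\sigma-\rho)^2}\,D.\tag{9}$$

For arbitrary masks, take $\beta=\bar\alpha+\frac{1-\bar\alpha}{2\ln(eN)}$. Then $\beta\in(\frac12,1)$ and $N^\beta\le\sqrt e\,N^{\bar\alpha}$. Moreover,
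$$\sigma-\rho\ge\frac\pi2(\beta-\bar\alpha),\qquad1-\bar\alpha\ge\frac\sigma2\ge\frac1{2\sqrt\kappa}.$$
Substituting into (9) proves Theorem 1.

For windowed masks, take $\beta=\alpha+\frac{1-\alpha}{2\ln(eN)}$. Then $N^\beta\le\sqrt e\,N^\alpha$ and
$$\sigma-\rho\ge\frac\pi2(\beta-\alpha)\sin\frac{\pi\alpha}2\ge\frac{c_\kappa}{\ln(eN)}.$$
Substituting into (9) proves Theorem 2. ∎

## Appendix B Proof of Theorem 3 and Corollary 1

### B.1 An exactly solvable instance

Put $a=\alpha/2\in(0,\frac12)$ and $s=\sin\pi a=\frac{\kappa-1}{\kappa+1}$, so that $\cos\pi a=\sigma$. Take $\mu=1-s$ and $L=1+s$. We work first in $\ell^2(\mathbb Z)$ and identify a sequence $v$ with the function $\sum_jv_je^{ij\omega}$ on $(-\pi,\pi)$.

Let $\mathsf K$ be multiplication by $-i\,\mathrm{sgn}\,\omega$. It is real, antisymmetric and orthogonal. Its entries are $-2/(\pi(j-k))$ for odd $j-k$, and zero otherwise. It therefore anticommutes with $\mathsf J=\mathrm{diag}((-1)^j)$, and $\mathsf J\mathsf K$ is symmetric and orthogonal. Define
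$$A=I-s\,\mathsf J\mathsf K.$$
Then $\mu I\preceq A\preceq LI$, and $A$ commutes with the shift by two. The masks will come from the sets
$$S_n=\{j\text{ even}:j\le2n\}\cup\{j\text{ odd}:j>2n\}.$$

Define $c_j=0$ for $j<0$, and
$$\sum_{j\ge0}c_jy^j=\Big(\frac{1+y}{1-y}\Big)^a=\exp\big(2a(y+y^3/3+y^5/5+\cdots)\big).\tag{10}$$
Then $c_0=1$ and $c_j\ge0$. Since $a<\frac12$, the function in (10) lies in the Hardy space $H^2$, so $c\in\ell^2$. Write $\check v_j=v_{-j}$, and let $v^e$ and $v^o$ be the restrictions of $v$ to even and odd indices.

**Lemma 6.** *The vector $w=\check c^{\,e}+c^o$ is supported on $S_0$ and satisfies $Aw=\sigma\check w$. In particular, $Aw$ vanishes on $S_0\setminus\{0\}$, and $\langle w,Aw\rangle=\sigma$.*

*Proof.* At $y=e^{i\omega}$, the function in (10) equals $|\cot(\omega/2)|^a\,e^{i\pi a\,\mathrm{sgn}(\omega)/2}$. Replacing $\omega$ by $-\omega$ multiplies it by $\sigma-is\,\mathrm{sgn}\,\omega$. Hence
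$$\check c=\sigma c+s\mathsf Kc,\qquad c=\sigma\check c-s\mathsf K\check c.$$
Take the even entries of the first identity and the odd entries of the second:
$$\check c^{\,e}-s\mathsf Kc^o=\sigma c^e,\qquad c^o+s\mathsf K\check c^{\,e}=\sigma\check c^{\,o}.$$
These are the even and odd rows of $Aw=\sigma\check w$. The support of $\check w$ meets $S_0$ only at $0$, and $w_0=1$. ∎

**Lemma 7.** *For $M\ge1$, let $W_n=S_n\cap\{1,\dots,2M\}$ for $0\le n\le M$. There is a quadratic $F$ on $\mathbb R^{2M}$, with Hessian between $\mu I$ and $LI$, that has the following two properties.*

1. *Exact minimization along $W_0,\dots,W_M$, started from $0$, decreases $F$ by $\sigma M/2$.*
2. *$F(0)-F^*\ge c_\kappa M^{1+\alpha}$.*

*Proof.* Define $b$ by $b_{2j}=\sigma\sum_{k=0}^{j-1}c_{2k}$ for $1\le j\le M$, with all other entries zero. Put $\Phi(v)=\frac12\langle v,Av\rangle-\langle b,v\rangle$. Let $w^n$ be $w$ shifted to the right by $2n$, and set $v^0=0$ and $v^n=w^1+\dots+w^n$.

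We claim that $Av^n-b$ vanishes on $S_n$ for $0\le n\le M$. This holds for $n=0$. For $n\ge1$, the set $S_n\setminus\{2n\}$ is contained in $S_{n-1}$, and $Aw^n$ vanishes on it by Lemma 6. At the remaining index,
$$(Av^n)_{2n}=\sigma\sum_{k=1}^nc_{2n-2k}=b_{2n}.$$
The claim follows by induction. Since $w^n$ is supported on $S_n$, the point $v^n$ minimizes $\Phi$ over $v^{n-1}+\ell^2(S_n)$. The decrease in that step is $\frac12\langle w,Aw\rangle=\sigma/2$.

We now pass to finite dimension. Let $S_*=\{j\text{ even}:j\le0\}\cup\{j\text{ odd}:j>2M\}$, so that $S_n$ is the disjoint union of $S_*$ and $W_n$. For $\theta$ supported on $\{1,\dots,2M\}$, define
$$F(\theta)=\min_{u\in\ell^2(S_*)}\Phi(\theta+u)=\tfrac12\langle\theta,\bar A\theta\rangle-\langle b,\theta\rangle.$$
Here $\langle\theta,\bar A\theta\rangle=\min_u\langle\theta+u,A(\theta+u)\rangle$, which lies between $\mu\|\theta\|^2$ and $L\|\theta\|^2$.

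Minimizing $F$ over $W_n$ amounts to minimizing $\Phi$ over $S_n$. The iterates for $F$ are therefore the restrictions of $v^0,\dots,v^M$, and their costs are $\Phi(v^0),\dots,\Phi(v^M)$. This proves the first property.

For the second, (10) gives $\sum_kc_{2k}y^k\sim2^{2a-1}(1-y)^{-a}$ as $y\uparrow1$. Karamata's Tauberian theorem [22, §XIII.5] states that if $p_k\ge0$ and $\sum_kp_ky^k\sim K(1-y)^{-a}$, then $\sum_{k<j}p_k\sim Kj^a/\Gamma(1+a)$. Since also $b_{2j}\ge\sigma$, we get $b_{2j}\ge c_\kappa j^a$ for $1\le j\le M$. Hence
$$F(0)-F^*\ge\frac{\|b\|^2}{2L}\ge c_\kappa M^{1+2a}.\qquad∎$$

### B.2 Proof of Theorem 3

List the coordinates in the order $1,3,\dots,2M-1,2,4,\dots,2M$. In this order, $W_0,\dots,W_M$ are the successive positions of a window of length $M$. They are windowed and cover every coordinate.

Let $\theta^*$ minimize $F$. All norms and adjoints below refer to the inner product $\langle u,\bar Av\rangle$, in which $F(\theta)-F^*=\frac12\|\theta-\theta^*\|^2$.

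**Exact steps.** Take $M=N-1$. Minimization over $W_n$ acts on $\theta-\theta^*$ as an orthogonal projection $P_n$. A forward round acts as $\mathcal M=P_M\cdots P_0$. By Lemma 7,
$$\|\mathcal M\|^2\ge1-C_\kappa M^{-\alpha}.$$
A backward round acts as $\mathcal M^*$. Let $\theta_0-\theta^*$ be a top right singular vector of $\mathcal M$, and alternate forward and backward rounds. Every round then multiplies $F-F^*$ by exactly $\|\mathcal M\|^2$.

**Gradient steps.** Let $k=\lceil2\kappa\ln N\rceil$ and $M=\lfloor N/k\rfloor-1$. We may assume that $N$ is large in terms of $\kappa$, since otherwise a large $C_\kappa$ makes the claim trivial. Then $M\ge c_\kappa N/\ln(eN)$. Use each mask at least $k$ times in a row, with $N$ steps in total.

One step of (1) with mask $W_n$ acts on $\theta-\theta^*$ as a self-adjoint operator. This operator is the identity on the range of $P_n$, and has spectrum in $[0,1-1/\kappa]$ on the kernel of $P_n$. Every power of it with exponent at least $k$ is therefore a contraction within $N^{-2}$ of $P_n$.

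It follows that the forward round $\widetilde{\mathcal M}$ satisfies $\|\widetilde{\mathcal M}-\mathcal M\|\le1/N$, so
$$\|\widetilde{\mathcal M}\|^2\ge1-C_\kappa M^{-\alpha}-2/N.$$
The reversed round is $\widetilde{\mathcal M}^*$, and the singular vector argument applies again. ∎

### B.3 Proof of Corollary 1

Let $F$ be the negative log-density of $\Pi$, and change variables so that $\Pi$ is standard Gaussian. A block Gibbs update becomes $\xi\mapsto P\xi+(I-P)\eta$. Here $\eta$ is a fresh standard Gaussian vector, and $P$ is the orthogonal projection that describes exact minimization of $F$ over that block.

A round therefore maps $\xi$ to $\mathcal M\xi$ plus independent centered Gaussian noise of covariance $I-\mathcal M\mathcal M^\top$, where $\mathcal M$ is the product of the projections. Theorem 1 or Theorem 2 with $T=\infty$ gives $r^2\le1-1/B$, where $r=\|\mathcal M\|$.

If $r=0$, the round outputs $\Pi$. Otherwise the round is the composition of two kernels that preserve $\Pi$.

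- The first is the Ornstein–Uhlenbeck kernel $\xi\mapsto r\xi+\sqrt{1-r^2}\,\eta$. By the Gaussian logarithmic Sobolev inequality, it multiplies $\mathrm{KL}(\cdot\|\Pi)$ by at most $r^2$ [23, Chapter 5].
- The second multiplies by $\mathcal M/r$ and adds Gaussian noise of covariance $I-\mathcal M\mathcal M^\top/r^2$. By data processing, it does not increase $\mathrm{KL}(\cdot\|\Pi)$.

This proves the upper bound.

For the lower bound, take $\Pi\propto e^{-F}$ with the cost and masks of Theorem 3 for $T=\infty$. Let $\nu_0$ be the translate of $\Pi$ with mean $\theta_0$. Each update keeps the covariance and moves the mean by exact minimization. Hence $\mathrm{KL}(\nu_Q\|\Pi)=F(\theta_Q)-F^*$, and Theorem 3 applies. ∎
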